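# Optimal Conditional Gradient Methods for Linear Inverse Problems and their Connection to Widths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of the generalized conditional gradient method rests on a compactness assumption. We determine how much speed this assumption can provide. We consider least squares problems with a linear operator $K$ and a convex penalty whose domain is mapped by $K$ into a compact convex symmetric set $T$. Only evaluations of $K$ and $K^*$ are counted, and errors are measured in the worst case over penalties and operators.

If $T$ is known, the optimal deterministic error after $n$ evaluations is the squared Gelfand width of $T$ divided by $n$. If $T$ is known only up to a linear contraction, Kolmogorov widths replace Gelfand widths. Both statements hold up to constant factors in the error and in $n$, and up to an exponentially small term. In the second setting randomization obeys a dichotomy. It gives no improvement if $T$ has infinite Gaussian width. Otherwise it gives the rate $n^{-2}$, while the best deterministic rate can be $1/(n\log n)$.

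## 1 Introduction

Conditional gradient methods and shrinkage methods are standard tools for minimizing Tikhonov functionals. Bredies, Lorenz and Maass [5] observed that moving the quadratic $\lambda\|u\|^2/2$ from the data term into the penalty turns a conditional gradient step into the shrinkage step of [7]. They proved convergence for penalties with compact sublevel sets. This raises two questions. Which part of the data term should be moved? And which rate does compactness allow?

The usual answers depend on a geometry of the solution space. The conditional gradient method needs none and has the rate $1/n$ [1, 12]. Accelerated shrinkage has the rate $n^{-2}$ [3, 24], but it needs an inner product in which the operator is bounded and the solution has finite norm. For measures and general dictionaries, no such inner product is given.

We answer both questions for linear problems without assuming any norm on the solution space. Let $K$ map the domain of the penalty into $T$. Denote the Gelfand, Kolmogorov and Gaussian widths of $T$ by $c_n(T)$, $d_n(T)$ and $w(T)$. Theorems 4 and 5 give the following optimal errors in the value of a penalized least squares functional after $n$ evaluations of $K$ and $K^*$.

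| Information | Methods | Worst-case error |
|---|---|---|
| $T$ is known | deterministic | $\asymp c_n(T)^2/n$ |
| $T$ up to a contraction | deterministic | $\asymp d_n(T)^2/n$ |
| $T$ up to a contraction, $w(T)=\infty$ | randomized | $\asymp d_n(T)^2/n$ |
| $T$ up to a contraction, $w(T)<\infty$ | randomized | $\lesssim w(T)^2/n^2$ |

Here $\asymp$ ignores absolute factors in the error and in $n$, as well as an exponentially small term. The upper bounds come from moving a term of finite rank into the penalty. The lower bounds hold already on simplices of large dimension. For a particular penalty, faster methods may exist.

One consequence is a discontinuity. If the entropy numbers of the image decay like $n^{-\alpha}$, the best randomized exponent equals $1$ for $\alpha\le 1/2$ and is at least $2\alpha+1$ for $\alpha>1/2$. The best deterministic exponent is $\max\{1,2\alpha\}$. We do not determine the exact randomized rate when $w(T)<\infty$.

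Lower bounds for operator equations in Hilbert space go back to [19], and those for general smooth functionals on norm balls are in [10]. For simplex constraints, the residual can be minimized at the rate $n^{-3/2}$ up to factors polylogarithmic in $n$ and the dimensions [13]; see [14, 26] for lower bounds. The articles [6, 16] exploit a small feasible set in a *known* Euclidean metric. Our bounds depend neither on a dimension nor on such a metric.

Closest to our methods are the entropy bounds for greedy algorithms in [15] and the iterative Hessian sketch [20]. The latter converges linearly once the sketch is large enough to embed a whole cone of feasible directions, whereas we use sketches of any size. A related dichotomy for recovering vectors in ellipsoids from random measurements was found in [11].

Section 2 introduces the model and three methods, and Section 3 derives their rates. Section 4 proves optimality and treats entropy classes. The lower bound for randomized methods is proved in the appendix.

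## 2 Conditional Gradient Methods

Let $X$ be a locally convex space and $H$ a real Hilbert space with norm $|\cdot|$. We consider

$$\min_{u\in U}\ J(u),\qquad J(u)=G(Ku)+\Phi(u). \tag{1}$$

**Condition 1.** *The data of (1) satisfy:*

1. *$U\subset X$ is non-empty, convex and compact, and $\Phi:U\to\mathbf R$ is convex and lower semi-continuous,*
2. *$K:X\to H$ is linear and continuous for the weak topology of $H$,*
3. *$G:H\to\mathbf R$ is convex and its gradient $G'$ is $1$-Lipschitz.*

This condition is assumed throughout. It ensures that (1) and all subproblems below have solutions. We fix a minimizer $u^*$ and call $E(u)=J(u)-J(u^*)$ the error of $u$. The *least squares case* is $G(x)=\frac12|x-f|^2$.

**Example 1.** If $G\ge0$ and the penalty has compact sublevel sets, as in [5], one may take $U=\{\Phi\le J(u_0)\}$. Weak-$*$ compactness is allowed. Hence balls of measures and box constraints in $L^\infty$ are included.

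### 2.1 Queries and Widths

A method knows $U$, $\Phi$ and $G$, but not $K$. In one *query* it chooses $(v,y)\in X\times H$ and receives $Kv$ and the functional $K^*y=\langle y,K\,\cdot\,\rangle$. Queries may depend on earlier answers, and the output is a point of $U$. All other computations are free. Randomized methods are assumed to be measurable.

For bounded $A\subset H$ let $\operatorname{rad}A=\sup_{x\in A}|x|$. With infima over linear subspaces $V\subset H$, the Gelfand and Kolmogorov widths [21] are

$$c_n(A)=\inf_{\dim V\le n}\operatorname{rad}(A\cap V^\perp),\qquad d_n(A)=\inf_{\dim V\le n}\ \sup_{x\in A}\operatorname{dist}(x,V).$$

The Gaussian width is $w(A)=\mathbf E\sup_{x\in A}\langle\gamma,x\rangle$, where $\gamma$ is a standard Gaussian vector. In infinite dimensions one takes the supremum over finite subsets of $A$. Linear contractions do not increase $w$, and $\operatorname{diam}A\le\sqrt{2\pi}\,w(A)$, see [25].

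From now on, $T$ is a compact convex subset of a Hilbert space with $T=-T$. We define three optimal errors for the least squares case.

- For $\mathcal E_n^{\rm fix}(T)$, methods are deterministic and $K$ ranges over all operators with $K(U)\subset T$.
- For $\mathcal E_n^{\rm det}(T)$, methods are deterministic and the data space is $\mathbf R^m$. Here $K$ ranges over all operators with $K(U)\subset \mathcal C(T)$ for some linear map $\mathcal C$ into $\mathbf R^m$ with $\|\mathcal C\|\le1$.
- For $\mathcal E_n^{\rm ran}(T)$, the operators are the same as for $\mathcal E_n^{\rm det}(T)$. Methods are randomized, and the error bound must hold with probability at least $2/3$ for each $K$.

In each case we take the worst operator, then the best method with $n$ queries, and finally the supremum over $X,U,\Phi,f$ and $m$. The letters $c,C$ denote positive absolute constants.

### 2.2 Three Splittings

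The generalized conditional gradient method [5, 9, 17] for $F+\Phi$ minimizes $\langle F'(u_j),z\rangle+\Phi(z)$ and then performs a line-search towards the minimizer. The following methods modify the first of these steps. Each starts at an arbitrary $u_0\in U$.

**Method A** uses a known set $T\supset K(U)$.

1. Choose a subspace $V\subset H$ of dimension at most $n$ and evaluate $K^*$ on a basis of $V$.
2. Given $u_j$, find a solution $(z_j,x_j)$ of
$$\min\ \{\Phi(z)+G(x)\ :\ z\in U,\ x\in T,\ Kz-x\perp V,\ Kz-x\perp G'(Ku_j)\}.$$
3. Let $u_{j+1}$ minimize $J$ on the segment $[u_j,z_j]$ and repeat from Step 2.

**Method B** applies to the least squares case and uses no information on $K(U)$.

1. Given $u_j$, let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{f,Ku_0,Kz_0,\dots,Kz_{j-1}\}$.
2. Find a minimizer $z_j\in U$ of $J_j(z)=\Phi(z)+\frac12|P_jKz-f|^2$.
3. Let $u_{j+1}$ minimize $J$ on $[u_j,z_j]$ and repeat.

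This is exactly a generalized conditional gradient step with penalty $J_j$. Indeed, the remaining term $J-J_j=\frac12|(I-P_j)K\cdot|^2$ has gradient zero at $u_j$.

**Method C** applies to $H=\mathbf R^m$ and also uses no information on $K(U)$.

1. Draw a standard Gaussian $n\times m$ matrix $\Gamma$ and evaluate $K^*$ on its rows. Put $S=\Gamma/\mathbf E|\gamma|$, where $\gamma$ is standard Gaussian in $\mathbf R^n$, and define $q(v)=4|SKv|^2$.
2. Set $z_0=u_0$. For $j=1,\dots,k$, put $s_j=2/(j+1)$ and compute
$$\begin{aligned}\tilde u_j&=(1-s_j)u_{j-1}+s_jz_{j-1},\\ z_j&\in\operatorname*{argmin}_{z\in U}\ \langle K^*G'(K\tilde u_j),z\rangle+\Phi(z)+\tfrac{s_j}{2}\,q(z-z_{j-1}),\\ u_j&=(1-s_j)u_{j-1}+s_jz_j.\end{aligned}$$

We call Step 2 a *run of length $k$*. It is the accelerated scheme of [24] with a degenerate random quadratic. The choice $q=0$ would give a conditional gradient step, and $q=\lambda\|\cdot\|^2$ a shrinkage step.

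In all three methods an iteration needs two queries. The subproblems involve $K$ only through finitely many stored functionals $K^*y$. They are in general more expensive than one linear minimization, so the methods are meant for problems in which applying the operator is the dominant cost.

## 3 Convergence Analysis

We write $E_j=E(u_j)$ and use the following consequence of the first order optimality condition. If $\psi$ is convex, $A$ is an affine map into a Hilbert space and $z$ minimizes $\psi+\frac12|A\cdot|^2$ on $U$, then

$$\psi(z)+\tfrac12|Az|^2+\tfrac12|Au-Az|^2\le\psi(u)+\tfrac12|Au|^2\qquad(u\in U). \tag{2}$$

### 3.1 Deterministic Methods

The first lemma shows that, for Method A, a section of $T$ takes over the role which the diameter plays in the classical analysis.

**Lemma 1.** *Let $K(U)\subset T$ and $\delta=2\operatorname{rad}(T\cap V^\perp)$. Method A satisfies $E_1\le\frac12(\operatorname{diam}T)^2$ and*
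$$E_{j+1}\le(1-s)E_j+s^2\delta^2\qquad(0\le s\le\tfrac12).$$

*Proof.* We omit the index $j$ from $u_j,z_j,x_j$. The pair $(u^*,Ku^*)$ is feasible in Step 2, so $\Phi(z)+G(x)\le J(u^*)$. The vector $h=Kz-x$ lies in $2T\cap V^\perp$ and is orthogonal to $G'(Ku)$. We have
$$K\big(u+s(z-u)\big)=sx+(1-s)\Big(Ku+\frac{s}{1-s}h\Big).$$
Convexity and smoothness of $G$ give
$$G\big(K(u+s(z-u))\big)\le sG(x)+(1-s)G(Ku)+\frac{s^2\delta^2}{2(1-s)}.$$
Adding the convexity inequality for $\Phi$ proves the recursion. Moreover,
$$G(Kz)\le G(Ku)+\langle G'(Ku),x-Ku\rangle+\tfrac12|Kz-Ku|^2\le G(x)+\tfrac12(\operatorname{diam}T)^2,$$
which bounds $E_1$. $\square$

**Theorem 1.** *For a suitable $V$, depending only on $T$ and $n$, Method A satisfies*
$$E_{4n+1}\le\frac{16\,c_n(T)^2}{n}+2^{-n}(\operatorname{diam}T)^2$$
*whenever $K(U)\subset T$. It uses at most $12n$ queries.*

*Proof.* Choose $V$ with $\delta^2/4\le c_n(T)^2+2^{-n-4}(\operatorname{diam}T)^2$. The errors do not increase, and we may assume that they are positive. If $E_j\ge\delta^2$, then $s=1/2$ gives $E_{j+1}\le\frac34E_j$. Otherwise $s=E_j/(2\delta^2)$ gives $E_{j+1}\le E_j-E_j^2/(4\delta^2)$, hence $1/E_{j+1}\ge1/E_j+1/(4\delta^2)$.

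Among $j=1,\dots,4n$, the first case occurs at least $3n$ times or the second at least $n$ times. Thus $E_{4n+1}\le\max\{2^{-n}E_1,4\delta^2/n\}$. $\square$

Method B has to discover a good subspace by itself. We show that only few iterations are spent on this. The determinant estimate is of the kind used for reduced bases in [8].

**Theorem 2.** *In the least squares case with $H=\mathbf R^m$, Method B satisfies*
$$E_{4n+1}\le\frac{128\,d_n(K(U))^2}{n}+2^{-n}(\operatorname{diam}K(U))^2.$$
*It uses at most $12n$ queries.*

*Proof.* Put $d=d_n(K(U))$, $a_j=K(z_j-u_j)$ and $\delta_j=|(I-P_j)Kz_j|$. Since $Ku_j\in V_j$, we have $\operatorname{dist}(a_j,V_j)=\delta_j$ and $a_j\in V_{j+1}$. Furthermore,
$$J_j(u_j)=J(u_j),\qquad J_j(z_j)\le J(u^*)\le J_j(z_j)+\tfrac12\delta_j^2.$$
Convexity of $J_j$ therefore yields
$$E_{j+1}\le(1-s)E_j+\tfrac12s^2\delta_j^2\qquad(0\le s\le1). \tag{3}$$
In particular $E_1\le\frac12(\operatorname{diam}K(U))^2$. By (2),
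$$\tfrac12|P_ja_j|^2\le J_j(u_j)-J_j(z_j)\le E_j+\tfrac12\delta_j^2,$$
so $|a_j|^2\le2E_j+2\delta_j^2$. Assume again that all errors are positive, and distinguish three types of iterations.

(a) If $E_j\ge\delta_j^2$, then (3) with $s=1$ gives $E_{j+1}\le E_j/2$.

(b) If $E_j<\delta_j^2$ and $\delta_j\le8d$, then $s=E_j/\delta_j^2$ gives $1/E_{j+1}\ge1/E_j+1/(128d^2)$.

(c) If $E_j<\delta_j^2$ and $\delta_j>8d$, then $a_j/\delta_j$ has norm at most $2$. Its distance from a fixed optimal subspace for $d_n(K(U))$ is at most $2d/\delta_j<1/4$.

Suppose that type (c) occurs $2n$ times, and form the matrix with the corresponding columns $a_j/\delta_j$. Each column has distance at least $1$ from the span of its predecessors. Hence the singular values $\sigma_1\ge\dots\ge\sigma_{2n}$ have product at least $1$. On the other hand,
$$\sum_{i\le n}\sigma_i^2\le8n,\qquad\sum_{i>n}\sigma_i^2<n/8.$$
The inequality of arithmetic and geometric means gives $\prod_i\sigma_i^2<1$, a contradiction.

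Consequently, among $j=1,\dots,4n$, type (a) or type (b) occurs at least $n$ times. $\square$

### 3.2 The Randomized Method

We need the two-sided Chevet inequality [25, Section 11.2]. If $\Gamma$ is a standard Gaussian matrix and $A=-A$ and $B$ are bounded sets, then, with an absolute constant $C_0$,
$$\mathbf E\sup_{a\in A}\Big|\sup_{b\in B}\langle\Gamma a,b\rangle-w(B)|a|\Big|\le C_0\,w(A)\operatorname{rad}B. \tag{4}$$

Let $D=K(U)-K(U)$. We call $\rho>0$ *admissible* if
$$w\big(\{x\in D:|x|\le\rho\}\big)\le\frac{\rho\sqrt n}{40C_0}.$$
Method C does not need to know such a number.

**Lemma 2.** *Let $\rho$ be admissible. With probability at least $9/10$, every run of Method C satisfies*
$$E_k\le\frac{18\,|K(u_0-u^*)|^2+(18+2k)\rho^2}{(k+1)^2}.$$

*Proof.* Apply (4) with $B$ the unit ball of $\mathbf R^n$, for which $w(B)\ge\sqrt n/2$. By Markov's inequality, with probability at least $9/10$ we have $\big||Sx|-|x|\big|\le\rho/2$ for all $x\in D$ with $|x|\le\rho$. Since $D$ is convex and contains $0$, scaling gives $\frac12|x|\le|Sx|\le\frac32|x|$ on the rest of $D$. Hence
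$$|Kv|^2\le q(v)+\rho^2,\qquad q(v)\le9(|Kv|^2+\rho^2)\qquad(v\in U-U). \tag{5}$$

Write $s=s_j$, and let $l$ be the linearization of $G\circ K$ at $\tilde u_j$. Since $u_j-\tilde u_j=s(z_j-z_{j-1})$, smoothness, convexity and (5) give
$$J(u_j)\le(1-s)J(u_{j-1})+s\Big(l(z_j)+\Phi(z_j)+\frac s2q(z_j-z_{j-1})\Big)+\frac{s^2\rho^2}2.$$
We estimate the bracket by (2) with $u=u^*$ and use $l(u^*)\le G(Ku^*)$. This yields
$$E_j\le(1-s)E_{j-1}+\frac{s^2}2\big(q(u^*-z_{j-1})-q(u^*-z_j)+\rho^2\big).$$
Divide by $s_j^2$ and sum, using $s_1=1$ and $(1-s_j)/s_j^2\le1/s_{j-1}^2$. We obtain
$$E_k\le\frac{2\big(q(u^*-u_0)+k\rho^2\big)}{(k+1)^2},$$
and (5) finishes the proof. $\square$

**Theorem 3.** *Let $H=\mathbf R^m$. Each of the following statements holds with probability at least $9/10$.*

1. *One run of length $n$ uses $3n$ queries in total and has error at most $C\,w(K(U))^2/n^2$.*
2. *In the least squares case, perform $n$ runs of length $8$ and then one run of length $n$. Use the same $q$ throughout and start each run at the previous result. This takes $19n$ queries. For a given admissible $\rho$, the error is at most*
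$$\frac{14\rho^2}{n}+9\cdot2^{-n}(\operatorname{diam}K(U))^2.$$

*Proof.* Since $w(D)=2w(K(U))$, every positive $\rho\ge80C_0w(K(U))/\sqrt n$ is admissible. Lemma 2 and the bound of the diameter by the Gaussian width prove the first statement.

In the least squares case, (2) gives $|K(u_0-u^*)|^2\le2E_0$. Thus a run of length $8$ satisfies $E_8\le(E_0+\rho^2)/2$. By Lemma 2, the first run has error at most $((\operatorname{diam}K(U))^2+\rho^2)/2$. After $n$ runs, the error is therefore at most $2^{-n}(\operatorname{diam}K(U))^2+\rho^2$. Applying Lemma 2 to the last run and using $(54+2n)/(n+1)^2\le14/n$ proves the second statement. $\square$

## 4 Optimality of the Methods

All lower bounds use the *simplex problem*: $U$ is the probability simplex in $\mathbf R^N$, $\Phi=0$ and $G=\frac12|\cdot|^2$.

### 4.1 Gelfand and Kolmogorov Widths

The following resisting oracle is a bidiagonal construction in the tradition of [19]. Its functionals are supported on nested sets of vertices.

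**Lemma 3.** *Let $0<r<c_{2n}(T)$ and $N=2^{n+1}(n+2)$. For every deterministic method with $n$ queries for the simplex problem, there are orthogonal $x_1,\dots,x_{n+1}\in T$ of norm $r$ and an operator $K$ with $K(U)\subset\operatorname{conv}\{\pm x_1,\dots,\pm x_{n+1}\}$ on which the error is at least $r^2/(18(n+1))$.*

*Proof.* Denote the queries by $(v_t,y_t)$, and treat the output $\hat u$ as a further query $(v_{n+1},y_{n+1})=(\hat u,0)$. Let $S_0=\{1,\dots,N\}$ and $\psi_0=(1,\dots,1)$. When query $t$ arrives, we make two choices.

First, take $x_t\in T$ of norm $r$, orthogonal to $y_1,\dots,y_t$ and to $x_1,\dots,x_{t-1}$. This is possible because there are at most $2n$ non-trivial conditions.

Second, take a vertex $\psi_t$ of the polytope of vectors in $[-1,1]^N$ which are supported on $S_{t-1}$ and orthogonal to $v_1,\dots,v_t$. At most $t$ of its coordinates in $S_{t-1}$ differ from $\pm1$. After a change of sign, $S_t=\{i:\psi_{t,i}=1\}$ satisfies $|S_t|\ge(|S_{t-1}|-t)/2$. Thus $|S_t|+n+1\ge2^{-t}N$, and $S_{n+1}$ is non-empty.

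Define
$$Ku=\frac13\sum_{t=1}^{n+1}\langle\psi_{t-1}-\psi_t,u\rangle\,x_t.$$
Terms with $t>j$ contribute neither to $Kv_j$ nor to $K^*y_j$. Each query can therefore be answered, consistently with $K$, at the time it arrives.

For $i\in S_{t-1}\setminus S_t$, the $i$-th column of $K$ is $\frac13((1-a)x_t+ax_{t+1})$, where $a=\psi_{t,i}\in[-1,1]$ and $x_{n+2}=0$. For $i\in S_{n+1}$ the column vanishes. This proves the inclusion and shows that $J(u^*)=0$.

Finally, the numbers $\langle\psi_{t-1}-\psi_t,\hat u\rangle$ sum to $1$. Hence $|K\hat u|^2\ge r^2/(9(n+1))$. $\square$

To pass to Kolmogorov widths we use restricted invertibility in the following form [4, 18]. Suppose each of $2k$ vectors in a Hilbert space has distance at least $s$ from the span of the others. Then $k$ of them, say $a_1,\dots,a_k$, satisfy $|\sum_i\lambda_ia_i|\ge cs|\lambda|$ for all $\lambda\in\mathbf R^k$.

**Lemma 4.** *Let $A\subset H$ be compact and $0<s<d_k(A)$.*

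1. *There are $k+1$ points in $A$, each at distance at least $s$ from the span of the others.*
2. *If $k=2n+1$, there is a linear contraction $\mathcal C$ of $H$, with $I-\mathcal C$ of finite rank, such that $\mathcal C(A)$ contains $n+1$ orthogonal vectors of norm $cs$.*

*Proof.* Maximize $s^{-l}\operatorname{vol}(a_1,\dots,a_l)$ over $0\le l\le k+1$ and $a_i\in A$. Here $\operatorname{vol}$ is the volume of the parallelepiped, equal to $1$ for $l=0$. If $l\le k$, some point of $A$ has distance greater than $s$ from the span, and adding it increases the value. Hence $l=k+1$. Removing a point cannot increase the value, which proves the first statement.

For the second, select $n+1$ of these points by restricted invertibility. Map them to $cs$ times an orthonormal basis of their span, and extend the map by the identity on the orthogonal complement. $\square$

**Theorem 4.** *For every compact convex symmetric $T$ and every $n\ge1$,*
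$$\mathcal E_n^{\rm fix}(T)\ge c\,\frac{c_{2n}(T)^2}{n},\qquad \mathcal E_{12n}^{\rm fix}(T)\le C\,\frac{c_n(T)^2}{n}+2^{-n}(\operatorname{diam}T)^2,$$
$$\mathcal E_n^{\rm det}(T)\ge c\,\frac{d_{2n+1}(T)^2}{n},\qquad \mathcal E_{12n}^{\rm det}(T)\le C\,\frac{d_n(T)^2}{n}+2^{-n}(\operatorname{diam}T)^2.$$

*Proof.* The upper bounds follow from Theorems 1 and 2, since contractions increase neither $d_n$ nor the diameter. The first lower bound is Lemma 3.

For the second, let $0<s<d_{2n+1}(T)$. Apply Lemma 3 with $r=cs$ to a Euclidean ball of radius greater than $r$ in $\mathbf R^{2n+1}$. By Lemma 4, followed by a partial isometry, the resulting vectors $x_t$ lie in the image of $T$ under one contraction. This image then contains $K(U)$. $\square$

### 4.2 A Dichotomy for Randomized Methods

Method C applies $K^*$ to white noise, and the size of the resulting functionals on $U$ is measured by the Gaussian width. If $w(T)$ is infinite, no other use of randomness helps.

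**Theorem 5.** *Let $T$ be compact, convex and symmetric, and let $n\ge1$.*

1. *If $w(T)<\infty$, then $\mathcal E_{3n}^{\rm ran}(T)\le C\,w(T)^2/n^2$.*
2. *If $w(T)=\infty$, then $\mathcal E_n^{\rm ran}(T)\ge c\,d_{2n+1}(T)^2/n$.*

The first statement follows from Theorem 3. The second is proved in the appendix. Together with Theorem 2, it shows that for $w(T)=\infty$ the deterministic Method B is optimal among all randomized methods, in the same sense as in Theorem 4.

**Example 2.** Let $T\subset\ell^2$ be the closed convex hull of the vectors $\pm e_j/\sqrt{\log(j+1)}$. Then $w(T)<\infty$. A trace argument shows that $2n$ orthonormal vectors cannot all be closer than $2^{-1/2}$ to an $n$-dimensional subspace. Hence $d_n(T)^2\asymp1/\log n$, and
$$\mathcal E_n^{\rm det}(T)\asymp\frac1{n\log n},\qquad \mathcal E_n^{\rm ran}(T)=O(n^{-2}).$$
Randomization thus gives a nearly quadratic saving in queries on a class of convex quadratic problems.

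### 4.3 Application to Entropy Classes

Let $\mathcal N(A,\varepsilon)$ be the least number of balls of radius $\varepsilon$ which cover $A$. For $\alpha>0$, define $\mathcal E_n^{\rm det}(\alpha)$ and $\mathcal E_n^{\rm ran}(\alpha)$ as in Section 2.1, but for the operators into $\mathbf R^m$ which satisfy
$$\log\mathcal N(K(U),\varepsilon)\le\varepsilon^{-1/\alpha}\qquad(\varepsilon>0). \tag{6}$$

**Corollary 1.** *For large $n$, with constants depending only on $\alpha$,*
$$\begin{aligned}&\mathcal E_n^{\rm det}(\alpha)\asymp\mathcal E_n^{\rm ran}(\alpha)\asymp n^{-1}(\log n)^{-2\alpha}&&\text{if }\alpha\le\tfrac12,\\ &\mathcal E_n^{\rm det}(\alpha)\asymp n^{-2\alpha},\qquad\mathcal E_n^{\rm ran}(\alpha)\lesssim n^{-2\alpha-1}&&\text{if }\alpha>\tfrac12.\end{aligned}$$

*Proof.* We begin with the upper bounds. Condition (6) bounds the diameter of $K(U)$. For $0<s<d_n(K(U))$, take the $n+1$ points from Lemma 4. They are $s$-separated, so $s\le3(\log(n+1))^{-\alpha}$.

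Their convex hull is a simplex in $K(U)$ of $n$-dimensional volume at least $s^n/n!$. It is covered by at most $e^n$ balls of radius $n^{-\alpha}$. Comparing volumes, as in [15], gives $s\le Cn^{1/2-\alpha}$. Theorem 2 now yields both deterministic upper bounds.

For $\alpha>1/2$, Dudley's entropy integral [25] gives
$$w(\{x\in D:|x|\le\rho\})\lesssim\int_0^\rho\varepsilon^{-1/(2\alpha)}\,d\varepsilon\lesssim\rho^{1-1/(2\alpha)}.$$
Hence a multiple of $n^{-\alpha}$ is admissible, and Theorem 3 applies.

For the lower bounds, it suffices to apply Theorems 4 and 5 to a set $T$ satisfying the covering bound in (6), because contractions preserve this bound. Let $B_1^M$ be the $\ell^1$ unit ball in dimension $M=4n+2$. As in Example 2, $d_{2n+1}(B_1^M)\ge2^{-1/2}$. The entropy estimates of [22] give, for $\varepsilon<1$,
$$\log\mathcal N(B_1^M,\varepsilon)\lesssim\varepsilon^{-2}\log M,\qquad \log\mathcal N(B_1^M,\varepsilon)\lesssim M(\varepsilon\sqrt M)^{-1/\alpha}\quad(\alpha>\tfrac12).$$
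For $\alpha>1/2$, a small multiple of $M^{1/2-\alpha}B_1^M$ therefore satisfies (6).

For $\alpha\le1/2$, take a small multiple of $(\log M)^{-\alpha}B_1^M+Z$, where $Z\subset\ell^2$ is the ellipsoid with semi-axes $j^{-1/2}$. This ellipsoid has $\log\mathcal N(Z,\varepsilon)\lesssim\varepsilon^{-2}$ and infinite Gaussian width. Thus (6) holds and the second part of Theorem 5 applies. $\square$

**Remark 1.** Consider a problem over the unit ball of measures whose dictionary can be covered by $O(\varepsilon^{-d})$ balls of radius $\varepsilon$. After scaling, (6) holds with $\alpha=\frac12+\frac1d$ [2]. Method C then has the rate $n^{-2-2/d}$. It needs to know neither $d$ nor which atoms are close to each other.

**Remark 2.** The ellipsoid with semi-axes $j^{-\alpha}$ satisfies (6) after scaling, and its Gelfand widths are $(n+1)^{-\alpha}$. By Theorem 4, deterministic methods cannot beat $n^{-2\alpha-1}$ on it even if they know the ellipsoid. For $\alpha>1/2$, Method C thus matches the worst-case rate of deterministic methods with full knowledge of $T$. We do not know whether another randomized method is faster.

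## 5 Summary

We have studied which part of a data term should be moved into a convex penalty when the cost is the number of operator evaluations. In the worst case over penalties, terms of finite rank are optimal for deterministic least squares minimization. Up to constants and an exponentially small term, the optimal error is the classical conditional gradient bound with the diameter replaced by a width. This is the Gelfand width if a set containing the image is known, and the Kolmogorov width if that set is known only up to a contraction.

In the second setting, a random quadratic gives the rate $n^{-2}$ whenever the Gaussian width is finite. If the Gaussian width is infinite, randomization does not improve the deterministic rate. The exact randomized rate for sets of finite Gaussian width remains open.

## A Appendix

We prove the second statement of Theorem 5. The columns of a random matrix will be divided into classes of rapidly decreasing size, and only the last class contains good solutions. Each class hides all later ones from the queries made so far. As a result, a query advances by at most one class.

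### A.1 Adaptive Gaussian Observations

The following facts are standard in lower bounds for matrix-vector queries, compare [23].

**Lemma 5.** *Let $\Xi$ be a standard Gaussian vector in a Euclidean space. Suppose that we observe its projections onto nested subspaces, each chosen measurably from the previous observations. Let $\Pi$ be the last orthogonal projection. Given the observations, $(I-\Pi)\Xi$ is standard Gaussian on $\ker\Pi$. If $\{\Xi\in A\}$ is determined by the observations and $\Delta$ is fixed, then*
$$\mathbf P(\Xi+\Delta\in A)=\mathbf E\Big[1_A(\Xi)\exp\big(\langle\Pi\Delta,\Xi\rangle-\tfrac12|\Pi\Delta|^2\big)\Big].$$

*Proof.* The first statement follows by induction from the independence of orthogonal components of a standard Gaussian vector. For the second, the law of $\Xi+\Delta$ has density $\exp(\langle\Delta,\cdot\rangle-\frac12|\Delta|^2)$ with respect to that of $\Xi$. Integrating out $(I-\Pi)\Xi$ gives the formula. $\square$

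### A.2 The Random Operator

Fix $n$. The contraction in Lemma 4 differs from the identity by an operator of finite rank, so it preserves $w(T)=\infty$. After applying it and rescaling, we may assume that $T$ contains orthonormal vectors $x_1,\dots,x_{n+1}$. It then suffices to prove the lower bound $1/(700(n+1))$.

Every section $T\cap F^\perp$ with $\dim F<\infty$ has infinite Gaussian width. To see this, let $P$ be the orthogonal projection onto $F$. Choose a linear right inverse $P^+:P(\operatorname{span}T)\to\operatorname{span}T$. The bounded finite-dimensional set $P^+P(T)$ lies in $\lambda T$ for some $\lambda$. Therefore
$$T\subset(1+\lambda)(T\cap F^\perp)+P^+P(T),$$
and the last summand has finite Gaussian width.

Put $R=20(n+1)C_0\sqrt n\,(1+\operatorname{rad}T)$ and $B_{n+2}=\{0\}$. For $t=n+1,\dots,1$, choose a symmetric polytope $Z_t\subset T$ which is orthogonal to all $x_s$ and to the polytopes already chosen. By the preceding paragraph, we can arrange that $B_t=x_t+Z_t$ satisfies
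$$w(B_t)\ge w(B_{t+1})+2R+2. \tag{7}$$
The spaces $H_t=\operatorname{span}B_t$ are mutually orthogonal. Let $d$ be the dimension of their sum.

Let $\Gamma:\bigoplus_tH_t\to\mathbf R^m$ be standard Gaussian, with restrictions $\Gamma_t$ to $H_t$. Fix $m\ge n$ so large that all singular values of $\Gamma/\sqrt m$ lie in $[\frac12,2]$ with probability at least $19/20$.

All these objects remain fixed while a parameter $L$ tends to infinity. The symbols $O(\cdot)$ and $o(1)$ refer to this limit and are uniform over methods. Put
$$N_{n+2}=\lceil e^L\rceil,\qquad N_t=N_{t+1}^4,\qquad N=\sum_{t=1}^{n+2}N_t,\qquad\tau_t=\frac1{L^4N_{t+1}}.$$
Independently for $i=1,\dots,N$, draw a label $\ell_i$ with $\mathbf P(\ell_i=t)=N_t/N$. Then draw $\varphi_i$ uniformly from $B_{\ell_i}$, relative to its affine hull. Let $W$ be an independent standard Gaussian $m\times N$ matrix with columns $W_i$, and set
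$$M=W+L\,\Gamma\,[\varphi_1,\dots,\varphi_N],\qquad K=\frac{M}{9L\sqrt m}.$$

Fix a deterministic method for the simplex problem. By orthogonalization, we may assume that its queries $v_1,\dots,v_n$ are orthonormal, and likewise $y_1,\dots,y_n$. Denote its output by $v_{n+1}$, so that $|v_{n+1}|\le1$. Let $P_t$ and $Q_t$ be the orthogonal projections onto $\operatorname{span}\{y_j:j\le t\}$ and $\operatorname{span}\{v_j:j\le t\}$. After $t$ queries the method has observed
$$\Pi_tM=P_tM+(I-P_t)MQ_t.$$
The map $\Pi_t$ is an orthogonal projection for the Frobenius inner product.

### A.3 Comparison with Independent Gaussian Vectors

Fix $s\le n+1$. Condition on all $\ell_i$ and $\varphi_i$, and on the blocks $\Gamma_r$ with $r\ne s$. Put
$$\Xi=[W,\Gamma_s],\qquad b_j=L\sum_{i:\,\ell_i=s}v_{j,i}\varphi_i\in H_s.$$
The first $t-1$ answers are determined by $P_{t-1}\Xi$ and by the vectors $Wv_j+\Gamma_sb_j$ for $j<t$.

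Let $Q_{t,s}$ be the orthogonal projection of $\mathbf R^N\times H_s$ onto the span of the pairs $(v_j,b_j)$ with $j<t$. Let $h_{t,s}$ be auxiliary independent standard Gaussian vectors in $\mathbf R^N\times H_s$. For $t\le n$, define $g_{t,s}$ as the $H_s$-component of
$$(I-Q_{t,s})\Xi^{\mathsf T}y_t+Q_{t,s}h_{t,s}.$$
By Lemma 5, this vector is standard Gaussian given the observations just listed and the earlier auxiliary vectors. It is determined by the observations of the next stage together with $h_{t,s}$. Hence $g_{1,s},\dots,g_{n,s}$ are independent standard Gaussian vectors in $H_s$.

Let $\Omega_0$ be the event on which the following statements hold.

(a) The singular values of $\Gamma/\sqrt m$ lie in $[\frac12,2]$.

(b) All columns satisfy $|W_i|\le L^{2/3}$. Some label equals $n+2$, and for each $t\le n+1$ at most $2N_{t+1}$ labels exceed $t$.

(c) For all $t\le n$ and $s\le n+1$, we have $|(I-P_{t-1})Wv_t|\le L$ and $|Q_{t,s}h_{t,s}|\le L$.

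(d) For all $s\le n+1$ and all unit vectors $a\in\mathbf R^n$,
$$\Big|\max_{\varphi\in B_s}\Big\langle\sum_ta_tg_{t,s},\varphi\Big\rangle-w(B_s)\Big|\le R.$$

Statement (b) has probability $1-o(1)$, by Gaussian tail bounds, $\log N=O(L)$ and Chebyshev's inequality. So does (c), because the vectors in it are conditionally standard Gaussian in dimension at most $m$. By (4) and Markov's inequality, (d) fails with probability at most $1/20$. Thus $\mathbf P(\Omega_0)\ge9/10-o(1)$.

For $1\le t\le n+1$, define
$$\Omega_t=\Omega_{t-1}\cap\{|v_{t,i}|\le\tau_t\text{ whenever }\ell_i>t\}.$$

**Lemma 6.** *For large $L$, on $\Omega_{t-1}$ we have $P_{t-1}\Gamma B_s\subset P_{t-1}\Gamma B_t$ for all $s>t$.*

*Proof.* The case $t=1$ is trivial. Let $t\le s\le n+1$ and $j<t$. On $\Omega_{t-1}$, statement (b) and the choice of $\tau_j$ give $|b_j|=O(L^{-3})$.

Since the $v_k$ are orthonormal, the Gram matrix of the pairs $(v_k,b_k)$ dominates the identity. Hence (a) and (c) give
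$$|Q_{j,s}\Xi^{\mathsf T}y_j|^2\le\sum_{k<j}\langle y_j,Wv_k+\Gamma_sb_k\rangle^2=O(L^2).$$
The $H_s$-component of a vector in the range of $Q_{j,s}$ is at most $O(L^{-3})$ times its norm. Applying this to $Q_{j,s}(\Xi^{\mathsf T}y_j-h_{j,s})$ yields
$$|\Gamma_s^{\mathsf T}y_j-g_{j,s}|=O(L^{-2}).$$

By (d), the support function of $P_{t-1}\Gamma B_s$ therefore differs from $w(B_s)$ by at most $R+1$ on unit vectors in the range of $P_{t-1}$. This also holds for $s=n+2$. The inclusion follows from (7). $\square$

### A.4 Each Query Advances by One Class

**Lemma 7.** *For $1\le t\le n+1$ we have $\mathbf P(\Omega_{t-1}\setminus\Omega_t)=o(1)$.*

*Proof.* Fix an index $i$ and a label $s>t$. The event $A_i=\{|v_{t,i}|>\tau_t\}$ is determined by the first $t-1$ answers. Replacing $\varphi_i\in B_s$ by $\varphi\in B_t$ adds
$$\Delta_\varphi=L\,\Gamma(\varphi-\varphi_i)e_i^{\mathsf T}$$
to $M$. We apply Lemma 5 to $W$, with all other variables fixed, and then average. If $\nu_t$ is the uniform distribution on $B_t$, we obtain
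$$\mathbf P(A_i\mid\ell_i=t)=\mathbf E\Big[1_{A_i}\int\exp\big(\langle\Pi_{t-1}\Delta_\varphi,W\rangle-\tfrac12|\Pi_{t-1}\Delta_\varphi|^2\big)\,d\nu_t(\varphi)\ \Big|\ \ell_i=s\Big]. \tag{8}$$

We bound the integral from below on $\Omega_{t-1}\cap\{\ell_i=s\}$. By Lemma 6, there is $\bar\varphi\in B_t$ with $P_{t-1}\Gamma\bar\varphi=P_{t-1}\Gamma\varphi_i$. The subset $\bar\varphi+L^{-3}(B_t-\bar\varphi)$ of $B_t$ has $\nu_t$-measure at least $L^{-3d}$. Let $\varphi$ belong to this subset.

The matrix $P_{t-1}\Delta_\varphi$ is supported on column $i$ and has norm $O(L^{-2})$. By (b), its inner product with $W$ is $o(1)$. The other part of $\Pi_{t-1}\Delta_\varphi$ is
$$L\,(I-P_{t-1})\Gamma(\varphi-\varphi_i)\sum_{j<t}v_{j,i}v_j^{\mathsf T}.$$
Since $|v_{j,i}|\le L^{-4}$ for $j<t$, it has norm $O(L^{-3})$. By (c), its inner product with $W$ is $O(L^{-2})$.

For large $L$, the integral in (8) is therefore at least $\frac12L^{-3d}$. Consequently,
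$$\mathbf P(\Omega_{t-1}\cap A_i\cap\{\ell_i=s\})\le2L^{3d}\,\frac{N_s}{N_t}\,\mathbf P(A_i).$$
Because $|v_t|\le1$, we have $\sum_i\mathbf P(A_i)\le\tau_t^{-2}$. Summing over $i$ and $s>t$ gives
$$\mathbf P(\Omega_{t-1}\setminus\Omega_t)\le2(n+1)L^{3d}\,\frac{N_{t+1}}{N_t\tau_t^2}=\frac{2(n+1)L^{3d+8}}{N_{t+1}}=o(1).\qquad\square$$

*Proof of Theorem 5, second statement.* By Lemma 7, we can fix $L$ so large that $\mathbf P(\Omega_{n+1})\ge4/5$ for every deterministic method.

We first check that $K$ belongs to the required class on $\Omega_0$. The section of $T$ orthogonal to $\bigoplus_tH_t$ is infinite-dimensional. It thus contains a ball of positive radius in some $m$-dimensional subspace $F$. Let $\iota:F\to\mathbf R^m$ be a linear isometry. Define $\mathcal C$ as $\Gamma/(3\sqrt m)$ on $\bigoplus_tH_t$, as $\iota/3$ on $F$, and as zero on the remaining orthogonal complement. By (a), $\|\mathcal C\|\le1$. The $i$-th column of $K$ is the image under $\mathcal C$ of
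$$\frac13\Big(\varphi_i+\frac{\iota^{-1}W_i}{L\sqrt m}\Big).$$
This vector lies in $T$ for large $L$, by (b) and $\varphi_i\in2T$. Hence $K(U)\subset\mathcal C(T)$.

On $\Omega_{n+1}$, the output puts mass at most $2L^{-4}$ on the label $n+2$. Let $\lambda_t$ be its mass on the label $t\le n+1$. The projection of $\sum_iv_{n+1,i}\varphi_i$ onto $\operatorname{span}\{x_1,\dots,x_{n+1}\}$ is $\sum_t\lambda_tx_t$. It follows from (a) and (b) that
$$|Kv_{n+1}|\ge\frac{1-o(1)}{18\sqrt{n+1}}.$$
A column with label $n+2$ has norm $o(1)$, so $J(u^*)=o(1)$. For large $L$, the error on $\Omega_{n+1}$ thus exceeds $1/(700(n+1))$.

For a randomized method, we average this statement over its internal randomness. There is then an operator in the class on which the error exceeds $1/(700(n+1))$ with probability at least $4/5$. Undoing the rescaling proves the theorem. $\square$
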